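# Up to Constants, Only One Linear Functional Decomposition Never Misattributes Population Differences to Continuous Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kitagawa-Oaxaca-Blinder (KOB) decomposition explains a gap in mean outcomes one covariate at a time, but only for linear regressions. Quintero et al. (2025) asked for a nonlinear extension that does not blame anything the two populations share. We apply their principle to individual covariates. A term of the explanation must vanish if it names covariates whose outcome-relevant features have the same distribution in both populations and are independent, in both, of those of the other covariates it names.

For continuous covariates with a positive density on a box, we prove that this requirement determines the extension. Among functional decompositions that are linear in the regression function and computed in a common reference population, exactly one satisfies it on step-function models, up to additive constants. It is the generalized Wick decomposition. Any linear attribution rule that satisfies the requirement and is differentiable in the comparison population agrees with it to first order.

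We also determine the worst-case cost. The bound on an $s$-way Wick term grows like the $s$th ordered Bell number, and no linear rule that avoids misattribution improves it by more than a factor of $s$. Finally, consider any method that scores each of $d$ covariates by averaging differences between counterfactual populations chosen without reference to the outcome model. For some bounded $d$-way interaction model, it assigns all but an $O(1/d)$ fraction of the gap to covariates whose relevant features are unchanged and independent of those that changed.

## 1 Introduction

**Motivating Examples.**

1. An auditor compares readmission rates at clinics H and K. Her model uses age and blood pressure only through whether each exceeds a threshold. Each of the four resulting patient types is as common at H as at K, although exact ages differ. May her report say that differences in age explain part of the gap?

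2. An economist compares wages in regions H and K. Schooling is higher in K. Experience has the same distribution in both regions and is independent of schooling in each. Wages depend on both, nonlinearly. May his report list experience among the differences that explain the gap?

In both cases the answer should be no. When the regression is linear in the relevant features, the KOB decomposition (Kitagawa, 1955; Oaxaca, 1973; Blinder, 1973) gives that answer. For nonlinear regressions there is no agreed way to divide a gap among covariates. This is the *detailed decomposition* problem surveyed by Fortin et al. (2011).

Quintero et al. (2025) proposed building such a division from an additive functional decomposition. They required that it blame neither the covariates nor the outcome model when these agree across populations. They showed that functional ANOVA (FANOVA) and Accumulated Local Effects, each computed within its own population, can blame an unchanged outcome model. They left open the construction of a successful extension.

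That failure disappears when both regressions are decomposed in one reference population. We show that the other half of the principle, applied covariate by covariate, is strong enough to select the decomposition. Throughout, covariates have a positive density on a box, and attributions are linear in the regression function.

- **Existence and uniqueness.** The generalized Wick decomposition never misattributes. On step functions it is the only functional decomposition with this property, up to constants (Theorem 1). We assume no orthogonality, symmetry or ordering of the covariates.
- **Other rules.** We classify the non-misattributing rules that are bounded in the comparison population and ignore its irrelevant details (Theorem 2). Every differentiable non-misattributing rule agrees with the Wick rule to first order (Corollary 1).
- **The cost.** We find the smallest possible worst-case size of an $s$-way term, up to a factor of $s$. It is factorial in $s$ (Theorem 3).
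- **Counterfactual populations.** Swapping covariates through intermediate populations chosen without the outcome model can misattribute almost the whole gap when $d$ is large. This holds for every ordering, average over orderings, and coupling (Theorem 4).

Section 2 gives notation and earlier work, and Section 3 sets up the decomposition. Section 4 defines misattribution to covariates and gives examples. Section 5 contains the characterizations, Section 6 the costs, and Section 7 the limitations. Proofs are in the appendices.

## 2 Related work and notation

### 2.1 Notation

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ be a product of nondegenerate real intervals, possibly unbounded, and let $[d]=\{1,\dots,d\}$. We write $H$ and $K$ for the covariate distributions, $h$ and $k$ for their densities, and $f^H$ and $f^K$ for the regression functions.

We fix $H$ and assume $h>0$ almost everywhere on $\mathcal X$. The comparison population $K$ ranges over the set $\mathcal P$ of distributions for which $k/h$ is bounded above and away from zero. We identify functions that agree almost everywhere, and write $\|K-H\|_1=\int|k-h|$.

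A *step function* is a finite linear combination of indicators of boxes. Regression trees and their ensembles are examples. Given univariate functions $g_j$, we write $g_B=\prod_{j\in B}g_j(X_j)$. A *partial partition* $\pi$ is a possibly empty family of disjoint nonempty subsets of $[d]$, called blocks. Their union is $U(\pi)$.

### 2.2 The KOB decomposition and its nonlinear extensions

If $f^H(x)=x^T\beta^H$, KOB credits covariate $j$ with $(\mathbb E_KX_j-\mathbb E_HX_j)\beta^H_j$. Nonlinear extensions usually pass from $H$ to $K$ through counterfactual populations (DiNardo et al., 1996; Chernozhukov et al., 2013). Their answers depend on the order of the steps, which Shorrocks (2013) addresses by averaging.

Biewen (2014) keeps interaction terms instead, and Rothe (2015) separates changes in the marginals from changes in the copula. Recently, Koh (2026) combined order averaging with an optimal transport coupling. The game-theoretic axioms behind order averaging determine an allocation once the counterfactual populations are given, but do not determine those populations. Our uniqueness theorem starts without them.

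Bilodeau et al. (2024) show that complete linear attributions of a single prediction can be no better than random guessing for certain tasks. Theorem 4 has a similar flavor, but concerns differences between populations.

### 2.3 FANOVA

The generalized FANOVA under $H$ writes $f$ as a sum of functions of $x_S$, $S\subseteq[d]$. Each is orthogonal in $L^2(H)$ to all functions of a proper subset of its variables (Stone, 1994; Hooker, 2007). The non-generalized version uses the uniform distribution in place of $H$.

### 2.4 The generalized Wick decomposition

Let $M_B$ be the operator that averages $x_B$ over its joint marginal distribution under $H$, holding the other coordinates fixed. Put $M_\emptyset=N_\emptyset=I$, and define

$$
N_T=\sum_{(B_1,\dots,B_m)}(-1)^mM_{B_1}\cdots M_{B_m},
\qquad
W_Sf=\sum_{T\subseteq S}N_TM_{S^c}f .
\tag{1}
$$

The first sum runs over ordered partitions of $T$ into nonempty blocks. Then $W_Sf$ depends only on $x_S$, and $\sum_SW_Sf=f$ (Appendix A).

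The component $W_\emptyset f$ is $\mathbb E_Hf$, and $W_{\{j\}}f$ is the centered partial dependence function. If the covariates are independent under $H$, Equation 1 is the classical ANOVA decomposition.

This decomposition is due to MacLeod et al. (2023), who define it recursively by extending Wick products to arbitrary functions. To our knowledge, its characterization and its role in comparing populations are new.

## 3 Decompositions with a common reference population

A *linear functional decomposition* assigns to each step function $f$ components $\mathcal L(f,H,S)\in L^1(H)$, $S\subseteq[d]$. These are linear in $f$ and sum to $f$, and the component for $S=\emptyset$ is constant. They may depend on $H$ in any way. We do not assume that component $S$ depends only on $x_S$.

Quintero et al. (2025) decompose each regression in its own population. They then need $\mathbb E_P[\mathcal L(f,K,S)-\mathcal L(f,P,S)]=0$ for all populations $P$ and $K$. Subtracting two instances gives $\mathbb E_P[\mathcal L(f,K,S)-\mathcal L(f,H,S)]=0$ for all $P\in\mathcal P$. The two decompositions must therefore coincide, as they conjectured. We accordingly apply one decomposition to both regressions.

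**Definition 1.** The *common-reference decomposition* generated by $\mathcal L$ is

$$
\mathbb E_K[Y]-\mathbb E_H[Y]=\sum_{S}\delta_S^{Y\mid X}+\sum_{S\ne\emptyset}\delta_S(f^H,K),
$$

where

$$
\delta_S^{Y\mid X}=\mathbb E_K\big[\mathcal L(f^K-f^H,H,S)\big],
\qquad
\delta_S(f,K)=\mathbb E_K[\mathcal L(f,H,S)]-\mathbb E_H[\mathcal L(f,H,S)].
\tag{2}
$$

Every $\delta_S^{Y\mid X}$ vanishes when $f^K=f^H$. It remains to study the covariate terms. We also allow terms that do not come from a functional decomposition.

**Definition 2.** A *rule* is a family of numbers $\delta_S(f,K)$, indexed by nonempty $S\subseteq[d]$, step functions $f$ and $K\in\mathcal P$. It is linear in $f$ and satisfies $\sum_S\delta_S(f,K)=\mathbb E_Kf-\mathbb E_Hf$.

## 4 Failure of existing decompositions

We call $Z=(\varphi_1(X_1),\dots,\varphi_d(X_d))$ a *summary* for $f$ if the $\varphi_j$ are measurable real functions and $f(X)$ is a measurable function of $Z$. A summary retains everything about each covariate that matters to the outcome. The auditor's two threshold indicators form one.

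**Definition 3.** A set $S$ is *idle* for $(f,K)$ if, for some summary $Z$ and some nonempty $A\subseteq S$,

1. $Z_A$ has the same law under $H$ and $K$, and
2. $Z_A$ is independent of $Z_{S\setminus A}$ under both $H$ and $K$.

A rule *misattributes* if $\delta_S(f,K)\ne0$ for some $f$, $K$ and idle $S$. A functional decomposition misattributes if its rule in Equation 2 does.

The case $A=S$ says that covariates whose relevant features are jointly unchanged explain nothing. This is the auditor's situation. When $A\subsetneq S$, the whole change in $Z_S$ lies in $Z_{S\setminus A}$, so the term should not name $A$. This is the economist's situation.

In the following examples, $\mathcal X=[0,1]^2$, $z_j=\operatorname{sign}(x_j-\tfrac12)$ and $v=\operatorname{sign}(|x_1-\tfrac12|-\tfrac14)$. Under the uniform distribution, $z_1,z_2,v$ are independent fair signs.

**Example 1 (Generalized FANOVA).** Let $f=z_1z_2$, $h=1+\theta vz_2$ and $k=1+\theta vz_1$, with $0<\theta<1$. The summary $(z_1,z_2)$ is uniform in both populations, so every nonempty set is idle. The FANOVA under $H$ is

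$$f=\theta z_1v+z_1(z_2-\theta v).$$

Indeed, the first term is a centered function of $x_1$, and the second has conditional mean zero given either covariate. Hence $\delta_{\{1\}}=\theta^2$ and $\delta_{\{1,2\}}=-\theta^2$.

**Example 2 (Non-generalized FANOVA).** Let $f=z_1z_2$, $h=1+z_2/2$ and $k=(1+z_1/2)h$. Only $X_1$ changes, so $\{1,2\}$ is idle. Under the uniform distribution $f$ is a pure interaction, so the whole gap of $1/4$ goes to $\{1,2\}$.

**Example 3 (Sequential swaps).** Let $f=z_1$, $h=1+z_1z_2/2$ and $k=(1+z_2/2)h$. Since $f$ ignores $x_2$, the set $\{2\}$ is idle. The covariate terms of Quintero et al. (2025) first swap the law of $X_1$ given $X_2$, which has not changed. They therefore give the whole gap of $1/4$ to covariate 2. Averaging over both orders gives it $1/8$. KOB applied to $(z_1,z_2)$ gives it zero.

## 5 Which decompositions never misattribute?

### 5.1 Functional decompositions

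Define the *Wick rule* by $\omega_S(f,K)=\mathbb E_K[W_Sf]$. It is the rule generated by Equation 1, because $\mathbb E_H[W_Sf]=0$ for nonempty $S$.

**Theorem 1 (Existence and uniqueness).** *Let $H$ have a positive density on the box $\mathcal X$.*

*(a) For every bounded measurable $f$, every $K\in\mathcal P$ and every idle $S$, we have $\omega_S(f,K)=0$.*

*(b) A linear functional decomposition $\mathcal L$ never misattributes if and only if $\mathcal L(f,H,S)-W_Sf$ is a constant function for every step function $f$ and every $S$.*

See Appendices A and B.3 for the proof.

Part (b) extends to bounded measurable $f$ if $\mathcal L$ is defined and linear there and each $\mathbb E_K[\mathcal L(f,H,S)]$ is continuous under bounded pointwise convergence. This follows from the monotone class theorem.

The free constants cancel from the covariate terms. In the terms $\delta_S^{Y\mid X}$ they reflect a choice of origin, which is already present in linear KOB (Oaxaca and Ransom, 1999).

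If $f$ ignores a covariate in $S$, then $S$ is idle for every $K$, so $W_Sf=0$. This has three consequences.

- For linear $f$, the Wick rule returns the KOB covariate effects.
- If $f$ is a sum of functions of at most $q$ covariates each, only terms with $|S|\le q$ appear.
- With $\mathcal L=W$, the term $\delta_S^{Y\mid X}$ vanishes whenever $f^K-f^H$ ignores a covariate in $S$.

Given $f$, the rule has an unbiased sampling estimator that needs no density estimates. Each summand of $\omega_S$ is the mean of $f$ at a point spliced from one draw from $K$ and at most $|S|+1$ independent draws from $H$.

### 5.2 General rules

A rule need not be affine in $K$. For instance, we can average the Wick rule with the negative of the Wick rule that uses $K$ as its reference. The result treats the populations symmetrically and never misattributes. We now describe all alternatives that satisfy the following condition.

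**Assumption 1.** For every $S$, every step function $f$ and every summary $Z$ built from step functions, $\delta_S(f,K)$ is bounded over $K\in\mathcal P$ and depends on $K$ only through the law of $Z$.

By linearity, it suffices to consider products $f=\prod_jg_j(x_j)$. Let $c_B$ be the joint cumulant of $(g_j(X_j))_{j\in B}$ under $K$, minus the same cumulant under $H$. Thus $c_{\{j\}}$ is a change in mean and $c_{\{i,j\}}$ is a change in covariance. These are changes in the interaction measures of Streitberg (1990), integrated against the $g_j$. Put $c_\pi=\prod_{B\in\pi}c_B$. Appendix A shows that

$$
\omega_S(f,K)=\mathbb E_H[g_{S^c}]\sum_{\pi:\,U(\pi)=S}c_\pi .
\tag{3}
$$

For $d=2$, the three terms are $c_{\{1\}}\mathbb E_Hg_2$, $\ c_{\{2\}}\mathbb E_Hg_1$ and $c_{\{1,2\}}+c_{\{1\}}c_{\{2\}}$.

**Theorem 2 (Classification).** *Let $H$ have a positive density on $\mathcal X$. A rule satisfies Assumption 1 and never misattributes if and only if, on products of step functions,*

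$$
\delta_S(f,K)=\sum_{\pi:\ S\text{ is a union of blocks of }\pi}c_\pi\,r_{S,\pi}(g).
\tag{4}
$$

*Here each $r_{S,\pi}$ is a multilinear form in $(g_j)_{j\notin U(\pi)}$ that does not depend on $K$, and for every nonempty $\pi$,*

$$
\sum_{S}r_{S,\pi}(g)=\mathbb E_H[g_{U(\pi)^c}],
\tag{5}
$$

*where $S$ runs over the nonempty unions of blocks of $\pi$.*

See Appendix B.2 for the proof. When $\pi$ has one block, Equation 5 fixes its coefficient. The only freedom is therefore in how to share products of two or more changes. The next result gives the first-order conclusion without Assumption 1.

**Corollary 1 (First-order uniqueness).** *Let $H$ have a positive density on $\mathcal X$, and let $\delta$ be a rule that never misattributes. Suppose that*

$$D_S(f,K)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\delta_S\big(f,H+\varepsilon(K-H)\big)$$

*exists and is affine in $K\in\mathcal P$, for every $S$ and step function $f$. Then $D_S=\omega_S$.*

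See Appendix B.3 for the proof.

## 6 What does avoiding misattribution cost?

Equation 1 is a signed combination of averages, so its terms can be much larger than $f$. We now show that this is unavoidable. The lower bounds concern a single pair $(H,K)$ and assume nothing about how a method varies with the populations.

### 6.1 Terms indexed by sets

Let $b_s$ be the number of ordered partitions of $s$ objects, with $b_0=1$. These *ordered Bell numbers* continue $1,3,13,75$ and satisfy $b_s\sim s!/(2(\ln2)^{s+1})$.

**Theorem 3 (Optimal size up to a factor of $|S|$).**

*(a) For every bounded $f$, every $K\in\mathcal P$ and every nonempty $S$,*

$$|\omega_S(f,K)|\le b_{|S|}\,\|f\|_\infty\|K-H\|_1 .$$

*(b) For every $d$ and $\eta\in(0,1)$, there are positive densities $h\neq k$ on $[0,1]^d$, with $\frac12\le k/h\le\frac32$, that have the following property. Let $\delta_S$ be linear functionals on step functions that sum to $\mathbb E_Kf-\mathbb E_Hf$ and vanish whenever $S$ is idle. Then for each nonempty $S$, some nonzero step function $f$ satisfies*

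$$\delta_S(f)\ge(1-\eta)\,\frac{b_{|S|}}{|S|}\,\|f\|_\infty\|K-H\|_1 .$$

See Appendix C.2 for the proof. The bound in (a) does not involve $d$. Main effects have constant 1 and two-way terms have constant 3, however strongly the covariates depend on each other.

### 6.2 One term per covariate

Many methods report a single number $\delta_j$ for each covariate. Say that the shift is *confined to $U$* for $f$ if, for some summary, $Z_{U^c}$ has the same law under $H$ and $K$ and is independent of $Z_U$ under both.

In that case $U$ should receive the whole gap. The scores $\delta_j=\sum_{S\ni j}\omega_S/|S|$ achieve this, because every $S\not\subseteq U$ is idle. Splitting the gap equally gives $U$ only the share $|U|/d$. In the worst case, linear methods of moderate size do little better than equal splitting.

**Theorem 4 (Bounded methods misattribute).** *For every $d\ge3$, there are positive densities $h,k$ on $[0,1]^d$, with $\frac12\le k/h\le\frac32$, that have the following property. Let $\delta_1,\dots,\delta_d$ be linear functionals on step functions with*

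$$\sum_j\delta_j(f)=\mathbb E_Kf-\mathbb E_Hf,\qquad|\delta_j(f)|\le C\|f\|_\infty .$$

*For each $1\le r\le d-2$, there are a set $U$ of size $r$ and a step function $f$ with values $\pm1$ such that the shift is confined to $U$, the gap $\mathbb E_Kf-\mathbb E_Hf$ equals $2/5$, and*

$$
\frac{\sum_{j\in U}\delta_j(f)}{\mathbb E_Kf-\mathbb E_Hf}\le\frac rd+\frac{3dC}{\binom dr}.
$$

See Appendix C.3 for the proof.

**Corollary 2.** *Let $d\ge4$, and let the populations and functionals be as in Theorem 4.*

*(a) Suppose each $\delta_j(f)$ is an average of differences $\mathbb E_Qf-\mathbb E_{Q'}f$, where the probability distributions and averaging weights do not depend on $f$. Then, for some model whose shift is confined to two covariates, those covariates receive at most a fraction $14/(d-1)$ of the gap.*

*(b) If the whole gap always goes to any set to which the shift is confined, then $C\ge\binom d{\lfloor d/2\rfloor}/(6d)$.*

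*Proof.* For (a), take $C=2$ and $r=2$. For (b), take $r=\lfloor d/2\rfloor$. ∎

Part (a) covers sequential swaps in any order, their average over all orders, and the method of Koh (2026) with any coupling chosen from the covariate distributions. Quintero et al. (2025) left averaging over orders for future work. On the covariate side, it does not remove misattribution.

## 7 Conclusion

For continuous covariates with a positive density on a box, avoiding misattribution in the sense of Definition 3 selects one linear functional decomposition, up to constants. The resulting extension of KOB needs no ordering or coupling. Its low-order terms obey small dimension-free bounds, and the worst-case growth of its high-order terms is unavoidable for linear rules.

Several limitations remain. Uniqueness uses continuous covariates, and we do not claim it on a fixed finite covariate space. Definition 3 is descriptive, as KOB is, whereas a causal analysis may rightly credit an upstream variable that the regression ignores. The lower bounds use high-order interactions and strongly dependent covariates.

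Finally, the Wick rule evaluates $f$ at spliced points, where a fitted model may be unreliable. Theorem 1 shows that no other non-misattributing linear functional decomposition offers a different estimand. Estimating these terms when $f$ must be learned is a natural next problem.

## A The Wick decomposition

Separating the last block of an ordered partition gives $\sum_{T\subseteq V}N_TM_{V\setminus T}=0$ for $V\ne\emptyset$. Substituting $V=T\cup S^c$ in Equation 1, we obtain

$$\sum_SW_S=\sum_V\sum_{T\subseteq V}N_TM_{V\setminus T}=I.$$

For products we use generating polynomials. Let $t_1,\dots,t_d$ be commuting variables with $t_j^2=0$. Write $t^B=\prod_{j\in B}t_j$, and let $[t^B]$ extract a coefficient. For bounded $g_j$ and a distribution $P$, set

$$m_P=\mathbb E_P\prod_j\big(1+t_jg_j(X_j)\big)=\sum_B\mathbb E_P[g_B]\,t^B .$$

Inverses and logarithms of such polynomials are finite series. The coefficients of $\log m_P$ are the joint cumulants, so

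$$
\frac{m_K}{m_H}=\exp\Big(\sum_{B\neq\emptyset}c_Bt^B\Big)=\sum_\pi c_\pi t^{U(\pi)},
\qquad
\mathbb E_K[g_B]=\sum_{\pi:\,U(\pi)\subseteq B}c_\pi\,\mathbb E_H[g_{B\setminus U(\pi)}].
\tag{6}
$$

Let $f=\prod_jg_j$. Since $1/m_H=\sum_{i\ge0}(1-m_H)^i$, the operator $N_T$ replaces the factor $g_T$ by the number $[t^T](1/m_H)$. Therefore

$$\mathbb E_K[W_Sf]=\mathbb E_H[g_{S^c}]\,[t^S](m_K/m_H),$$

which is Equation 3.

**Lemma 1.** *Suppose $Z$ and $A$ witness that $S$ is idle, and each $g_j(X_j)$ is a bounded function of $Z_j$. Then $c_\pi=0$ whenever $S$ is a union of blocks of $\pi$.*

*Proof.* Set $t_j=0$ for $j\notin S$. By independence, each of $m_H$ and $m_K$ is a polynomial in $(t_j)_{j\in A}$ times a polynomial in $(t_j)_{j\in S\setminus A}$. The first factors are equal, so $\log(m_K/m_H)$ contains no $t_j$ with $j\in A$. Thus $c_B=0$ for every $B\subseteq S$ that meets $A$. Some block of $\pi$ is such a set. ∎

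*Proof of Theorem 1(a).* Fix a summary $Z=\varphi(X)$ witnessing that $S$ is idle. By Equation 1, the map $F\mapsto\mathbb E_K[W_S(F\circ\varphi)]$ is integration against a finite signed measure on $\mathbb R^d$. By Equation 3 and Lemma 1, this measure vanishes on measurable rectangles. Hence it is zero. ∎

Taking $K=H$ shows that $\mathbb E_H[W_Sf]=0$ for every nonempty $S$.

## B Classification and uniqueness

### B.1 Two lemmas

The first lemma shows that ignoring irrelevant details forces polynomial dependence on $K$. For $d=1$, its argument is essentially that of McConway (1981) for opinion pools.

**Lemma 2.** *Under Assumption 1, for each $S$ there are multilinear forms $r_{S,\pi}$ in $(g_j)_{j\notin U(\pi)}$, not depending on $K$, such that*

$$
\delta_S\Big(\prod_jg_j,K\Big)=\sum_\pi c_\pi\,r_{S,\pi}(g)
\tag{7}
$$

*for all step functions $g_j$. The sum runs over all partial partitions.*

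*Proof.* Call $A_j\subset\mathcal X_j$ *proper* if it is a finite union of intervals and $0<H(X_j\in A_j)<1$. Take proper sets $A=(A_1,\dots,A_d)$, and let $g_j=\mathbf 1_{A_j}$ and $Z_j=g_j(X_j)$.

The law of $Z$ under $K$ is encoded by the moments $\mu_B=\mathbb E_K[g_B]$, $B\ne\emptyset$. Every value of $Z$ has positive probability under $H$, and we can reweight these values freely. So $\mu$ ranges over the open convex set $\Omega$ of moment vectors of strictly positive laws on $\{0,1\}^d$. By Assumption 1, $\delta_S(\prod_jg_j,K)=\psi_A(\mu)$ for a bounded function $\psi_A$ on $\Omega$.

*Step 1: $\psi_A$ is affine in the moments that involve a given covariate.* Fix $j$ and write $\mu=(u,v)$, where $u$ lists the $\mu_B$ with $j\in B$. The vector $v$ fixes the law $p$ of $Z_{-j}=(Z_i)_{i\neq j}$. The vector $u$ is an invertible linear image of $(K(Z_j=1,Z_{-j}=z))_z$, which ranges over $\prod_z(0,p(z))$. Let $\Omega_v$ be the resulting range of $u$.

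Call two proper sets *adjacent* if they are disjoint and their union is proper. Let $A_j'$ be adjacent to $A_j$. Obtain $A'$ and $A''$ from $A$ by replacing $A_j$ with $A'_j$ and $A_j\cup A'_j$, respectively. Whenever $u,u',u+u'\in\Omega_v$, reweighting the $3\cdot2^{d-1}$ cells gives a single $K$ with moments $(u,v)$ for $A$ and $(u',v)$ for $A'$. Linearity in $f$ then gives

$$
\psi_A(u,v)+\psi_{A'}(u',v)=\psi_{A''}(u+u',v).
\tag{8}
$$

Given $u_0\in\Omega_v$, choose $u'\in\Omega_v$ with $u_0+u'\in\Omega_v$. For $u$ near $u_0$ and small $e$, apply Equation 8 at $(u+e,u')$ and at $(u,u'+e)$. This yields

$$\psi_A(u+e,v)-\psi_A(u,v)=\psi_{A'}(u'+e,v)-\psi_{A'}(u',v).$$

The increment on the left does not depend on $u$, so it is additive in $e$ near zero. It is also bounded, and hence linear. Thus $\psi_A(\cdot,v)$ is locally affine, and so affine on $\Omega_v$. The same holds for $\psi_{A'}(\cdot,v)$, with the same slope.

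Any two proper sets are joined by a chain of adjacent sets, using two disjoint short intervals, one in each complement. The slope therefore does not depend on $A_j$.

*Step 2: $\psi_A$ is a polynomial.* By Step 1, $\psi_A$ is affine in each scalar coordinate. It is therefore a polynomial on every small box in $\Omega$, and by connectedness a single polynomial on $\Omega$. Step 1 also shows that no monomial has two factors $\mu_B$ whose sets share a covariate. Hence

$$\psi_A(\mu)=\sum_\pi q_\pi(A)\prod_{B\in\pi}\mu_B .$$

If $j\in U(\pi)$, then $q_\pi$ does not depend on $A_j$, by the statement about slopes. If $j\notin U(\pi)$, then $q_\pi$ is additive over adjacent sets in coordinate $j$. This follows by comparing the terms of Equation 8 that are free of $u$ and $u'$.

*Step 3: extension to step functions.* For each $j\notin U(\pi)$, expand a step function $g_j$ over a partition of $\mathcal X_j$ into proper sets, and extend $q_\pi$ multilinearly. Additivity makes the result invariant under refinement, so it is well defined. Indicators of proper sets span the univariate step functions, and therefore

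$$\delta_S\Big(\prod_jg_j,K\Big)=\sum_\pi q_\pi(g)\prod_{B\in\pi}\mathbb E_K[g_B].$$

Substituting the second identity of Equation 6 and collecting terms gives Equation 7. ∎

The second lemma builds populations that isolate one coefficient. It uses the theorem of Hobby and Rice (1965): given finitely many integrable functions on an interval, some step function with values $\pm1$ is orthogonal to all of them. A change of variable extends this to unbounded intervals.

**Lemma 3.** *Fix a partial partition $\pi$, put $U=U(\pi)$, and fix step functions $g_j$ for $j\notin U$. There are step functions $g_j$ for $j\in U$, and populations $K_\varepsilon\in\mathcal P$ for $\varepsilon\in(-1,1)^\pi$, with the following properties. Write $f=\prod_jg_j$ and $Z_j=g_j(X_j)$.*

1. *We have $c_B=\varepsilon_B$ for $B\in\pi$, and $c_B=0$ otherwise.*
2. *The law of $Z_S$ under $K_\varepsilon$ involves only those $\varepsilon_B$ with $B\subseteq S$.*
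3. *Every $S$ that is not a union of blocks of $\pi$ is idle for $(f,K_\varepsilon)$.*
4. *If $\pi\ne\emptyset$, then $\mathbb E_{K_\varepsilon}f-\mathbb E_Hf=\mathbb E_H[g_{U^c}]\prod_{B\in\pi}\varepsilon_B$.*

*Proof.* Choose the $g_j$, $j\in U$, one at a time. The variables already defined generate finitely many atoms $E$. Each measure $H(\{X_j\in\cdot\}\cap E)$ has a density. By the Hobby–Rice theorem, there is a sign-valued step function $g_j$ with $\mathbb E_H[g_j(X_j)\mathbf 1_E]=0$ for all $E$. Under $H$, the resulting $Z_j$, $j\in U$, are independent fair signs, jointly independent of $Z_{U^c}$.

Define $dK_\varepsilon/dH=\prod_{B\in\pi}(1+\varepsilon_Bg_B)$. Then $m_{K_\varepsilon}=m_H\prod_{B\in\pi}(1+\varepsilon_Bt^B)$, which gives properties 1 and 4.

Under $K_\varepsilon$, the vectors $Z_B$, $B\in\pi$, and $Z_{U^c}$ remain mutually independent. The law of $Z_{U^c}$ is unchanged, as is the law of every proper subvector of each $Z_B$. This gives property 2. It also gives property 3, on taking $A$ to be $S$ minus the blocks contained in $S$. ∎

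### B.2 Proof of Theorem 2

($\Rightarrow$) Write the rule as in Equation 7. Fix $\pi$ and $(g_j)_{j\notin U(\pi)}$, and apply Lemma 3. By property 1, $\delta_S(f,K_\varepsilon)$ is a polynomial in $\varepsilon$, and its coefficient of $\prod_{B\in\pi}\varepsilon_B$ is $r_{S,\pi}(g)$.

If $S$ is not a union of blocks, property 3 makes this polynomial zero. Hence $r_{S,\pi}=0$, which proves Equation 4. Summing over $S$ and using property 4 proves Equation 5.

($\Leftarrow$) The right side of Equation 4 is multilinear in the $g_j$, so it defines a linear functional on step functions. These functionals sum to $\mathbb E_Kf-\mathbb E_Hf$ by Equations 5 and 6.

Now let $Z$ be any summary of a step function $f$. Let $V_j$ be the space of functions $x_j\mapsto\int f(x)u(x_{-j})\,dx_{-j}$ with $u$ integrable. Its elements are step functions, and by Fubini's theorem they are functions of $Z_j$. It is the span of the slices of $f$ along coordinate $j$, so $f\in V_1\otimes\dots\otimes V_d$.

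Thus $f$ is a finite sum of products whose $j$th factors are step functions depending only on $Z_j$. For each such product, $c_\pi$ is a bounded function of the law of $Z$, which gives Assumption 1. Lemma 1 shows that the rule never misattributes. ∎

### B.3 Proofs of Theorem 1(b) and Corollary 1

**Lemma 4.** *A rule that is affine in $K$ and never misattributes is the Wick rule.*

*Proof.* Let $Z$ be a summary built from step functions. Suppose $Z_S$ has the same law under $K$ and $K'$. For small $\varepsilon>0$, the distribution $K''=H+\varepsilon(K-K')$ lies in $\mathcal P$ and gives $Z_S$ the same law as $H$ does. So $S$ is idle for both $K''$ and $H$, and

$$0=\delta_S(f,K'')-\delta_S(f,H)=\varepsilon\big(\delta_S(f,K)-\delta_S(f,K')\big).$$

Hence $\delta_S(f,K)$ depends only on the law of $Z_S$. It is an affine function on a convex subset of a finite-dimensional simplex, so it is bounded. Assumption 1 holds, and Theorem 2 applies.

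Suppose $S\subsetneq U(\pi)$, and use the populations of Lemma 3. By property 2, $\delta_S(f,K_\varepsilon)$ is free of at least one $\varepsilon_B$. Its top coefficient $r_{S,\pi}(g)$ is therefore zero. Equation 5 now gives $r_{U(\pi),\pi}(g)=\mathbb E_H[g_{U(\pi)^c}]$, and Equation 4 becomes Equation 3. ∎

*Proof of Theorem 1(b).* If $\mathcal L$ differs from $W$ by constants, it generates the Wick rule, and part (a) applies.

Conversely, suppose $\mathcal L$ never misattributes. Its rule is affine in $K$, so it is the Wick rule by Lemma 4. The function $R=\mathcal L(f,H,S)-W_Sf$ then satisfies $\mathbb E_KR=\mathbb E_HR$ for all $K\in\mathcal P$. Take $k=(1+\varepsilon\phi)h$, with $\phi$ bounded, $\mathbb E_H\phi=0$ and $\varepsilon$ small. We find $\mathbb E_H[R\phi]=0$ for every such $\phi$, so $R$ is constant. ∎

*Proof of Corollary 1.* Linearity and adding up pass to the limit, so $D$ is a rule. Suppose $Z$ and $A$ witness that $S$ is idle for $(f,K)$. Under $H$ and $K$, the laws of $Z_S$ are products with a common factor for $Z_A$. Every mixture of the two has the same form. So $S$ is idle along the segment from $H$ to $K$, and $D_S(f,K)=0$. Now apply Lemma 4. ∎

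## C The cost of avoiding misattribution

### C.1 A hard pair of populations

Let $G=\mathbb F_2^n$ with $N=2^n>2^{d+1}$, and let $\chi_a(y)=(-1)^{a\cdot y}$ for $a,y\in G$. Fix $w\in G\setminus\{0\}$ and $\rho\in(0,1)$. Divide $[0,1]$ into $N$ equal intervals labeled by $G$, and write $\bar x_j$ for the label of $x_j$.

Draw a latent label $\xi$. It is uniform under $H$, and has mass function $(1+\frac12\chi_w)/N$ under $K$. Independently for each $j$, set $\bar X_j=\xi$ with probability $\rho$, and otherwise draw $\bar X_j$ uniformly. Then draw $X_j$ uniformly from its interval.

Both densities are positive, and $k/h=1+\frac12\mathbb E_H[\chi_w(\xi)\mid X]$. Hence $\frac12\le k/h\le\frac32$ and $\|K-H\|_1\le\frac12$.

A *marked partition* $\sigma=(\lambda,U)$ of a nonempty set $J\subseteq[d]$ is a partition $\lambda$ of $J$ with a distinguished block $U$. If the labels of $x$ are constant on every block of $\lambda$, let $F_\sigma(x)=\chi_w(\bar x_U)$, where $\bar x_U$ is the common label on $U$. Otherwise let $F_\sigma(x)=0$. We write $\top$ for the marked partition with the single block $J$.

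**Lemma 5.** *There is a function $\tilde F_\sigma$ with $\|\tilde F_\sigma-F_\sigma\|_\infty\le2^{d+2}/N$ that is an average of sign-valued step functions $f$, each with the following properties.*

1. *The shift is confined to $U$.*
2. *Every nonempty set other than $U$ is idle.*
3. *If no unmarked block is a singleton, then $\mathbb E_Kf-\mathbb E_Hf=\rho^{|J|}/2$.*

*Proof.* For $a\in G^J$, let $g_j(x_j)=\chi_{a_j}(\bar x_j)$ for $j\in J$, and $g_j=1$ otherwise. Put $f_a=\prod_jg_j$, $Z_j=g_j(X_j)$ and $a_T=\sum_{j\in T}a_j$.

Draw $a$ uniformly subject to $a_U=w$ and $a_B=0$ for every other block $B$. By orthogonality of characters, the average of $f_a$ is $F_\sigma$.

Call $a$ *generic* if $a_T\notin\{0,w\}$ for every $T\subseteq J$ that is not a union of blocks. For each such $T$, the sum $a_T$ is uniform on $G$. So $a$ fails to be generic with probability at most $2^{d+1}/N<1$. Let $\tilde F_\sigma$ be the average of $f_a$ over generic $a$. The norm bound follows because $|f_a|=1$.

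For $T\subseteq J$, let $\rho_T=\rho^{\,\#\{j\in T:\,a_j\ne0\}}$. Conditioning on $\xi$ gives

$$\mathbb E_H[g_T]=\rho_T\mathbf 1\{a_T=0\},\qquad
\mathbb E_K[g_T]=\rho_T\big(\mathbf 1\{a_T=0\}+\tfrac12\mathbf 1\{a_T=w\}\big).$$

For generic $a$, these identities say

$$m_H=\prod_{B\in\lambda\setminus\{U\}}(1+\rho_Bt^B),\qquad m_K=\big(1+\tfrac12\rho_Ut^U\big)\,m_H .$$

These moments determine the law of the sign vector $Z$. Hence $Z_{U^c}$ is unchanged and independent of $Z_U$ in both populations, which is property 1. Every proper subvector of $Z_U$ is also unchanged.

For property 2, take $A=S\setminus U$ if $S\not\subseteq U$, and $A=S$ if $S\subsetneq U$. Under the hypothesis of property 3, genericity makes every $a_j$ nonzero. Then $\mathbb E_Hf_a=0$ and $\mathbb E_Kf_a=\rho^{|J|}/2$. ∎

### C.2 Proof of Theorem 3

(a) We have $\omega_S=\int W_Sf\,d(K-H)$. In Equation 1, the term with $T=S$ is constant and contributes nothing. Every other term is a signed sum of $b_{|T|}$ averages of $f$. The bound follows from $\sum_{T\subsetneq S}b_{|T|}=b_{|S|}$.

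(b) Use the pair of Appendix C.1. Fix $S$, and take $J=S$ and $s=|S|$. By Lemma 5 and adding up,

$$\delta_S(\tilde F_\top)=\rho^s/2,\qquad\delta_S(\tilde F_\sigma)=0\quad\text{for }\sigma\ne\top .$$

Order marked partitions by $(\lambda,U)\le(\lambda',U')$ if $\lambda$ refines $\lambda'$ and $U\subseteq U'$. Define numbers $\beta_\sigma$, which do not depend on $N$ or $\rho$, by the triangular system

$$\sum_{\sigma\le(\lambda,U)}\beta_\sigma=\frac{(-1)^{|\lambda|-1}}{|\lambda|}.$$

Given $x$, let $\lambda$ be the partition of $S$ into groups with equal labels. Then

$$\sum_\sigma\beta_\sigma F_\sigma(x)=\frac{(-1)^{|\lambda|-1}}{|\lambda|}\sum_{U\in\lambda}\chi_w(\bar x_U)\in[-1,1].$$

So $f=\sum_\sigma\beta_\sigma\tilde F_\sigma$ satisfies $\|f\|_\infty\le1+O_d(1/N)$.

The interval from $(\lambda,U)$ to $\top$ is the lattice of partitions of $|\lambda|$ objects. Its Möbius function from bottom to top is $(-1)^{|\lambda|-1}(|\lambda|-1)!$ (Rota, 1964). Each $\lambda$ has $|\lambda|$ markings, so Möbius inversion gives

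$$\beta_\top=\sum_\lambda(|\lambda|-1)!\ \ge\ \frac1s\sum_\lambda|\lambda|!=\frac{b_s}s .$$

Therefore $\delta_S(f)=\beta_\top\rho^s/2\ge\rho^d(b_s/s)\|K-H\|_1$. Choosing $\rho$ close to 1 and $N$ large proves the claim for all $S$ at once. ∎

### C.3 Proof of Theorem 4

Use the pair of Appendix C.1 with $J=[d]$, $\rho^d=4/5$ and $N\ge5\cdot2^{2d+3}$. For $|U|=r$, write $F_U$ and $\tilde F_U$ for the functions of the marked partition $(\{U,U^c\},U)$. Since $|U^c|\ge2$, every model averaged in $\tilde F_U$ or $\tilde F_\top$ has gap $2/5$.

The difference $F_U-F_\top$ is bounded by 1. It vanishes unless the groups of equal labels are exactly $U$ and $U^c$. For fixed $j$, the differences with $U\ni j$ therefore have disjoint supports. By Lemma 5,

$$\Big\|\sum_{U\ni j,\ |U|=r}(\tilde F_U-\tilde F_\top)\Big\|_\infty\le1+\frac{2^{2d+3}}N\le\frac65 .$$

Apply $\delta_j$ and sum over $j$. Since $\sum_j\delta_j(\tilde F_\top)=2/5$, we get

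$$\sum_{|U|=r}\ \sum_{j\in U}\delta_j(\tilde F_U)\le\frac25\binom{d-1}{r-1}+\frac65\,dC .$$

Hence some $U$ satisfies

$$\sum_{j\in U}\delta_j(\tilde F_U)\le\frac25\Big(\frac rd+\frac{3dC}{\binom dr}\Big).$$

By linearity, one of the sign-valued models averaged in $\tilde F_U$ satisfies the same inequality. For that model, the shift is confined to $U$ and the gap is $2/5$. ∎
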